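# Minimax Rates for the Linear Part of Functional Partially Linear Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how accurately the sparse linear coefficient of a functional partially linear support vector machine can be estimated when no smoothness is imposed on the regression of the scalar covariates on the curve. Let $\alpha$ be the capacity exponent, $r$ the source exponent, and $\gamma\le1$ the Hölder exponent of the conditional density of one active covariate. The rate available when the functional part is known can be attained if and only if $\gamma(1+2r\alpha)\ge1$, and we find the minimax exponent below this threshold. In particular, a Lipschitz density and a bounded $L^2$ norm of the slope suffice, with no capacity condition, no orthogonalizing functions and no approximate convexity assumption. With only this bound on the slope, no polynomial eigenvalue decay can compensate for a rougher density. The estimator follows the ridge path and estimates the Hessian with a different bandwidth on each spectral block.

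**Keywords:** Functional data; Hinge loss; Minimax lower bound; Oracle rate; Semiparametric estimation.

## 1. Introduction

A partially linear classifier combines a flexible component with a linear component whose coefficients can be interpreted. A basic question is whether the flexible component makes those coefficients harder to estimate.

Let $(X_i,\mathbf z_i,y_i)$, $i\le n$, be i.i.d. in $L^2([0,1])\times\mathbb R^p\times\{-1,1\}$, and let $h(x)=(1-x)_+$. The functional partially linear support vector machine (SVM) minimizes

$$\frac1n\sum_{i=1}^n h\big(y_i(\langle X_i,f\rangle+\mathbf z_i^{\rm T}\beta)\big)+\lambda_1\|f\|^2+\lambda_2\|\beta\|_1. \tag{1}$$

Its target $(f_0,\beta_0)$ minimizes the expected hinge loss, and $\beta_0$ is $s$-sparse. If $f_0$ were known, $\beta_0$ could be estimated at the *oracle rate* $\sqrt{s\log p/n}$.

Xia et al. (2021) studied the kernel version of (1). They left open both a rate for $\beta_0$ that is free of the functional complexity and a lower bound. Zhang, Zhao and Lian (2022), henceforth ZZL, considered a covariance operator $\Gamma$ with eigenvalues of order $j^{-\alpha}$ and a source condition $\|\Gamma^{-r}f_0\|\le C$. With $\tau=\alpha(1+2r)$, they proved the overall rate $\sqrt{s\log p/n}+n^{-\tau/(2\tau+2)}$.

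ZZL obtained the oracle rate under two further assumptions. Their (B1) requires a weighted regression of every $z_j$ on $X$ to have a slope of bounded $L^2$ norm. This is a smoothness condition on $p$ additional ill-posed inverse problems. Their (B2) is an approximate convexity inequality, which they verified for Gaussian classes.

We drop both assumptions and ask only that one active covariate have a $\gamma$-Hölder conditional density. We show that the minimax rate is then, up to logarithmic factors,

$$\sqrt{\frac{s\log p}{n}}+n^{-\zeta},\qquad \zeta=\frac{\tau+\gamma(1+2r\alpha)}{2(\tau+1)}. \tag{2}$$

This differs from the earlier results in three ways.

- If $\gamma=1$, then $\zeta\ge1/2$ for all $\alpha\ge1$ and $r\ge0$. A Lipschitz density gives the oracle rate, up to logarithms, with no capacity condition and no smoothness of $f_0$ beyond a norm bound.
- If $r=0$, then $\zeta=(\alpha+\gamma)/(2\alpha+2)$. For $\gamma<1$, no estimator has a capacity-free rate, however large $\alpha$ is. Letting $\gamma\to0$ shows that, under the basic assumptions of ZZL alone, their nonparametric exponent is optimal even for the linear part.
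- In the non-attainable range $r<0$, which ZZL left open, the oracle rate is impossible even for Lipschitz densities.

For least squares, oracle rates for a sparse linear part are given by Müller and van de Geer (2015), Yu et al. (2019) and Lv et al. (2021). Hirshberg and Wager (2021) avoid smoothness of the Riesz representer for linear functionals of a regression function, and Newey and Robins (2018) combine undersmoothing with independent subsamples. The hinge loss adds two difficulties. Its gradient is nonlinear, so the noise in an undersmoothed fit becomes bias. Its Hessian is carried by the margin, so few observations are informative about it.

We use several known devices. These are Newton-type steps along a decreasing ridge path (Marteau-Ferey et al., 2019), constraints of Dantzig type (Candès and Tao, 2007), iterative hard thresholding (Jain et al., 2014), and moment-matching priors (Lepski et al., 1999; Cai and Low, 2011). The new ingredient is a linearization whose bandwidth varies across the spectrum. We alternate it with a denoising step that controls the error on rare, high-leverage observations.

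Section 2 proves the upper bound and Section 3 the lower bound. Section 4 discusses the assumptions and the behavior of (1) without (B1). Section 5 treats kernels and states what remains open.

## 2. Rate for the linear part without orthogonalization assumptions

Write $\mathcal H=L^2([0,1])$, $\Gamma=E[X\otimes X]$ and $V=y(X,\mathbf z)=(U,v_1,\dots,v_p)$. For $\theta=(f,\beta)$ put

$$\theta(V)=\langle U,f\rangle+\sum_j\beta_jv_j,\qquad L(\theta)=Eh(\theta(V)),\qquad \|\theta\|=\|f\|+\|\beta\|.$$

Let $\|w\|_P=(Ew^2)^{1/2}$ and $\|\theta\|_P=\|\theta(V)\|_P$. We identify $f$ with $(f,0)$. Subscripts $\mathcal H$ and $z$ denote the two components of a vector in $\mathcal H\times\mathbb R^p$.

Let $\mathcal P$ be the class of distributions satisfying the following conditions, for a fixed $K\ge1$.

**(A1)** $L$ has a minimizer $\theta_0=(f_0,\beta_0)$.

**(A2)** $\|X\|$ and each $z_j$ have sub-Gaussian norm at most $K$. The $j$th eigenvalue of $\Gamma$ is at most $Kj^{-\alpha}$.

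**(A3)** $\|\Gamma^{-r}f_0\|\le K$ and $\|\beta_0\|\le K$, and $\beta_0$ is $s$-sparse.

**(A4)** For every $\theta$, the quantities $\|\theta\|_P^2$ and $\|\Gamma^{1/2}f\|^2+\|\beta\|^2$ are within a factor $K$ of each other. Moreover, $L(\theta_0+\Delta)-L(\theta_0)\ge\|\Delta\|_P^2/K$ whenever $\|\Delta\|\le1/K$.

**(A5)** $|\beta_{01}|\ge1/K$. Let $\mathcal G=\sigma(X,y,z_2,\dots,z_p)$. For some $\mathcal G$-measurable $\nu$ with $E\nu^2\le K$, the variable $\eta=v_1-\nu$ has a conditional density $q$ given $\mathcal G$. The supremum and the $\gamma$-Hölder constant of $(1+t^2)q(t)$ are at most $K$.

Conditions (A1)–(A4) are uniform versions of the assumptions of Theorem 1 of ZZL in the quadratic case. Our (A4) is weaker, since they require growth on a ball for $\|\cdot\|_P$. For $\alpha=1$ the eigenvalue condition is no restriction, because $\Gamma$ has bounded trace. The estimator need not know which covariate satisfies (A5).

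**Theorem 1** *Fix $K$, $\alpha\ge1$, $r\in[0,1/2]$ and $\gamma\in(0,1]$. There are an estimator $\widehat\beta$ and a constant $C$ such that*

$$\|\widehat\beta-\beta_0\|\le(\log n)^C\left\{\sqrt{\frac{s\log p}{n}}+\Big(\frac{\log p}{n}\Big)^{\zeta}\right\}$$

*with probability tending to one, uniformly over $p\ge2$, $s\ge1$ and $P\in\mathcal P$.*

We first describe the estimator and then prove five lemmas.

**Conventions.** Constants $c,C$ depend only on $K,\alpha,r,\gamma$, and $n$ is large. We write $a\lesssim b$ for $a\le(\log n)^Cb$. Put

$$\kappa=(\log n)^{-A},\qquad m=\lfloor\kappa^3n/\log p\rfloor,\qquad \sigma=\frac1{\kappa\sqrt m},\qquad s'=\lceil s\kappa^{-4}\rceil.$$

The constant $A$ is chosen last. No exponent hidden in $\lesssim$ depends on $A$ or on the stage of the algorithm. If $s\log p/n>\kappa^{20}$, the theorem holds with $\widehat\beta=0$, so we assume the opposite.

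Half of the sample is used for an initial estimate. The other half is cut into batches of size $m$, and $P_m$ denotes a batch average.

Choose $R=C\sqrt{\log n}$ with $P(\|X\|>R)\le n^{-40}$. In the batches, replace $V$ by $0$ whenever $\|X\|>R$. All ridge parameters and bandwidths below are at least $1/n$. By Cauchy–Schwarz, the truncation therefore changes the expectations we use by $O(n^{-4})$ in the relevant norms. We omit these terms, and pointwise bounds refer to $\|U\|\le R$.

We use two known facts, each valid with probability at least $1-n^{-2}$ for a given batch. By the operator Bernstein inequality (Minsker, 2017), $\widehat\Gamma=P_m[U\otimes U]$ satisfies

$$\tfrac12(\Gamma+\lambda)\preceq\widehat\Gamma+\lambda\preceq2(\Gamma+\lambda)\qquad\text{for all }\lambda\ge CR^2\log n/m. \tag{3}$$

This range includes $\lambda\ge\sigma^2$. Next, fix a function $\vartheta(U)\ge0$ and a number $B\ge1$. Theorem 1 of Srebro et al. (2010), for nonnegative smooth losses, gives simultaneously for all $\|f\|\le B$

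$$E(|\langle U,f\rangle|-\vartheta)_+^2\le2P_m(|\langle U,f\rangle|-\vartheta)_+^2+\frac{CB^2R^2\log^3n}{m}. \tag{4}$$

**Spectral blocks.** Compute $\widehat\Gamma$ from one batch, condition on it, and assume (3). Let $T_0$ be its spectral projection on $[0,\sigma^2)$, and let $T_l$ be its spectral projection on $[2^{l-1}\sigma^2,2^l\sigma^2)$ for $l\ge1$. Only $O(\log n)$ blocks are needed. For $\lambda\ge\sigma^2$ define

$$G=\widehat\Gamma+\lambda,\qquad \|f\|_\lambda=\|G^{1/2}f\|,\qquad \|e\|_*=\|G^{-1/2}e\|,$$

$$\epsilon=\lambda^{1/2+r},\qquad b=\kappa\epsilon,\qquad \mu_l=2^l\sigma^2+\lambda,\qquad \delta_l=b+\sigma/\sqrt{\mu_l},\qquad \phi_l(U)=\|T_lU\|_*.$$

On the range of $T_l$ we have $\mu_l/2\preceq G\preceq\mu_l$. Hence $T_lG^{-1}T_l\preceq4(\widehat\Gamma+\mu_l)^{-1}\preceq8(\Gamma+\mu_l)^{-1}$, and

$$\phi_l\lesssim\mu_l^{-1/2},\qquad \|\phi_l\|_P^2\le8\,{\rm tr}\{\Gamma(\Gamma+\mu_l)^{-1}\}\le C\mu_l^{-1/\alpha}. \tag{5}$$

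**The estimator.** Let ${\rm HT}$ keep the $s'$ entries of a vector that are largest in absolute value. The state of the algorithm is $(\lambda,\beta,\widetilde f)$.

Start with the $\lambda$ for which $\epsilon=\kappa$. On the first half of the sample, minimize the empirical hinge loss subject to $\|f\|\le K^2$, $\|\beta\|\le K$ and $\|\beta\|_1\le K\sqrt s$. Apply ${\rm HT}$ to the linear part to obtain $\beta$. With this $\beta$ fixed, let $\widetilde f$ minimize $P_mh(\theta(V))+\lambda\|f\|^2/2$ on a new batch.

A stage consists of Steps 1–3 below. Stages are repeated as long as

$$b\ge\sqrt{s'}\,\sigma+\sigma^{2\zeta}/\kappa, \tag{6}$$

and $\widehat\beta$ is the final value of $\beta$. During a stage we therefore have

$$m^{-1/2}=\kappa\sigma,\qquad \sigma\le b\le\kappa\sqrt\lambda,\qquad b\le\delta_l\le2\kappa. \tag{7}$$

*Step 1: linearized solution.* Let $\widetilde\theta=(\widetilde f,\beta)$ and $k_\delta=(2\delta)^{-1}I\{|1-\widetilde\theta(V)|\le\delta\}$. Define

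$$\widehat S(f)=P_m\Big[V\Big\{\sum_lk_{\delta_l}\langle U,T_l(f-\widetilde f)\rangle-I\{\widetilde\theta(V)<1\}\Big\}\Big].$$

Starting from $f^0=\widetilde f$, and using a new batch each time, perform $t_*=\lceil\log^4n\rceil$ iterations

$$f^{t+1}=f^t-(\log n)^{-1}G^{-1}\{\widehat S_{\mathcal H}(f^t)+\lambda f^t\}. \tag{8}$$

Evaluate $\widehat S_z(f^{t_*})$ on one more batch. Make $\lceil C\log(np)\rceil$ independent runs of this computation. For $e\in\mathcal H$, let $\widehat\ell(e)$ be the median of $\langle e,f^{t_*}\rangle$ over the runs. Let $\widehat g$ be the coordinatewise median of $\widehat S_z(f^{t_*})$.

*Step 2: denoising.* Put $\rho_l(f)=|\langle T_lU,f\rangle-\widehat\ell(T_lU)|$. On a new batch, find $f$ such that $\|G^{-r}f\|\le C_0$ and, for every $l$,

$$\rho_l(f)\le2b\phi_l\ \text{ at all batch points},\qquad P_m(\rho_l(f)-\sigma\phi_l)_+^2\le4b^2. \tag{9}$$

The constant $C_0$ is given in Lemma 2. Call the solution $\widetilde f'$, and take $0$ if there is none.

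*Step 3: update.* The new state is $(\lambda',\beta',\widetilde f')$, where $\lambda'=(1-\kappa^2)\lambda$ and $\beta'={\rm HT}(\beta-\kappa\widehat g)$.

There are at most $1+\kappa^{-2}\log n$ stages. The batches thus use $\lesssim\kappa n$ observations, so the sample suffices. Every optimization above is a convex program in the span of the data.

The first lemma describes the local behavior of $L$. Changing the sign of $z_1$ if necessary, we take $\beta_{01}>0$.

**Lemma 1** *There is $c_1>0$ with the following properties. If $|\beta_1-\beta_{01}|\le c_1$, then $L$ has gradient $L'(\theta)=-E[VI\{\theta(V)<1\}]$ and second directional derivative $H_\theta$, with $0\le H_\theta[u,u]\le C\|u\|_P^2$. Let $f\in\mathcal H$, $w=w(U)$ and $\delta\le1$, and let $k_\delta$ be defined at $\theta$.*

*(a) We have*
$$|L'(\theta+f)[u]-L'(\theta)[u]-H_\theta[u,f]|\le C\|u\|_P\,\big\||\langle U,f\rangle|^{1+\gamma}\big\|_P.$$

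*(b) We have $P(k_\delta\ne0\mid U)\le C\delta$ and $|E[k_\delta u(V)w]|\le C\|u\|_P\|w\|_P$. Also*
$$|E[k_\delta u(V)\langle U,f\rangle]-H_\theta[u,f]|\le C\delta^\gamma\|u\|_P\|f\|_P.$$

*(c) Suppose $\lambda\ge1/n$ and $\|(|\theta(V)-\theta_0(V)|-c_1)_+\|_P+\|\beta-\beta_0\|\le C\sqrt\lambda$. Then, on $\mathcal H$,*
$$H_\theta+\lambda\succeq c(\Gamma+\lambda)/\log n.$$

**Proof of Lemma 1.** Write $u(V)=u^\circ+u_1\eta$ with $u^\circ$ being $\mathcal G$-measurable. By (A4) and (A5), $\|u^\circ\|_P+|u_1|\le C\|u\|_P$. With $t_\theta=(1-\theta^\circ)/\beta_1$, dominated convergence gives

$$L'(\theta)[u]=-E\int_{-\infty}^{t_\theta}(u^\circ+u_1t)q(t)\,dt,\qquad H_\theta[u,u]=E\big[\beta_1^{-1}q(t_\theta)(u^\circ+u_1t_\theta)^2\big].$$

The bound on $H_\theta$ holds because $(1+t^2)q(t)$ is bounded.

The function $(u^\circ+u_1t)q(t)$ has supremum and Hölder constant at most $C(|u^\circ|+|u_1|)$. Adding $f$ to $\theta$ moves $t_\theta$ by $-\langle U,f\rangle/\beta_1$, and $k_\delta$ restricts $\eta$ to $|\eta-t_\theta|\le\delta/\beta_1$. Conditioning on $\mathcal G$ and applying Cauchy–Schwarz proves (a) and (b).

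For (c), put $\omega_\theta=q(t_\theta)/\beta_1$. Assumption (A5) implies $|q(at)-q(t)|\le C|a-1|^\gamma$ for $a\in[1/2,2]$. Hence

$$|\omega_\theta-\omega_{\theta_0}|\le C\min\{1,(|\theta^\circ-\theta_0^\circ|+|\beta_1-\beta_{01}|)^\gamma\}.$$

By Chebyshev's inequality, the event $\mathcal E=\{|\theta^\circ-\theta_0^\circ|>2c_1\}$ has probability at most $C\lambda$. So $E[\|U\|^2I_{\mathcal E}]\le C\lambda\log n$. By (A4), $H_{\theta_0}\succeq2\Gamma/K$ on $\mathcal H$. For small $c_1$ we obtain $H_\theta\succeq\Gamma/K-C\lambda\log n$. Since $H_\theta\succeq0$, we may multiply the right side by $1/(2C\log n)$. This proves (c). □

Let $f_*$ minimize $L(f,\beta)+\lambda\|f\|^2/2$, and put $\theta_*=(f_*,\beta)$. Then $L'(\theta_*)=(-\lambda f_*,g)$ for some $g\in\mathbb R^p$. Step 1 estimates $f_*$ and $g$.

**Lemma 2** *There are constants $M\ge1$ and $C_0$ such that the following hold whenever $\lambda\ge\sigma^2$, $\epsilon\le\kappa$ and $\|\beta-\beta_0\|\le2M\epsilon$.*

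*(a) $\|\theta_*-\theta_0\|_P+\|g\|\le C\epsilon$ and $\|G^{-r}f_*\|\le C_0$.*

*(b) If $\|\beta-\beta_0\|\ge M\epsilon$, then $g^{\rm T}(\beta-\beta_0)\ge\epsilon^2$.*

*(c) Let $(\lambda',\beta')$ satisfy the same hypotheses, with $\lambda'=(1-\kappa^2)\lambda$ and $\|\beta'-\beta\|\le Cb$. Then the corresponding minimizer satisfies $\|f_*'-f_*\|_\lambda\lesssim b$.*

**Proof of Lemma 2.** Let $\Delta=\theta_*-\theta_0$, and define $t$ by

$$t\epsilon=\|(\Gamma+\lambda)^{1/2}\Delta_{\mathcal H}\|+\|\Delta_z\|.$$

Convexity and (A4) give $L'(\theta_*)[\Delta]\ge L(\theta_*)-L(\theta_0)\ge c\|\Delta\|_P^2/(1+\|\Delta\|)$. As in Lemma 3 of ZZL, the inequality $\lambda^{1-2r}\Gamma^{2r}\preceq\Gamma+\lambda$ gives $\lambda|\langle f_0,\Delta_{\mathcal H}\rangle|\le Kt\epsilon^2$. Therefore

$$g^{\rm T}\Delta_z\ge\frac{c\|\Delta\|_P^2}{1+\|\Delta\|}+\lambda\|\Delta_{\mathcal H}\|^2-Kt\epsilon^2.$$

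Suppose $t\ge1$. If $\sqrt\lambda\|\Delta_{\mathcal H}\|\ge t^{2/3}\epsilon/2$, the second term is at least $t^{4/3}\epsilon^2/4$. Otherwise $\|\Delta\|_P\ge ct\epsilon$ and $\|\Delta\|\le2t^{2/3}$. In both cases,

$$g^{\rm T}\Delta_z\ge(ct^{4/3}-Kt)\epsilon^2.$$

Choose $M$ so that $ct^{4/3}-Kt\ge1$ for all $t\ge M$. This proves (b).

Lemma 1 and $L'(\theta_0)=0$ give $\|g\|\le C\|\Delta\|_P\le Ct\epsilon$. The last display then forces $t\le C$. By (3) and operator monotonicity of $x^{2r}$, we have $\|G^{-r}f_0\|\le2K$. Also $\|G^{-r}\Delta_{\mathcal H}\|\le\|\Delta_{\mathcal H}\|_\lambda/\epsilon\le C$. This proves (a).

By (a), Lemma 1(c) applies along the segment from $(f_*,\beta')$ to $(f_*',\beta')$. Strong convexity on that segment yields

$$\|f_*'-f_*\|_\lambda\lesssim\|L'_{\mathcal H}(f_*,\beta')+\lambda'f_*\|_*\le C\|\beta'-\beta\|+\kappa^2\|\lambda f_*\|_*.$$

Finally, $\|\lambda f_*\|_*=\|L'_{\mathcal H}(\theta_*)\|_*\le C\epsilon$. □

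The errors in Step 1 have two parts. One may be large in norm but has size $\sigma$ in every fixed direction. The other has norm $b$. To track both, define $\mathcal N(D)$, for a random element $D$ of $\mathcal H$, as the infimum of the numbers $x$ such that

$$E\langle e,D\rangle^2\le x^2\{\sigma^2\|e\|_*^2+\langle e,Qe\rangle\}\quad\text{for all }e$$

holds for some $Q\succeq0$ with ${\rm tr}(GQ)\le b^2$. It has three elementary properties:

- It satisfies the triangle inequality, because $(a+a')^2\le(x+x')(a^2/x+a'^2/x')$.
- For a nonrandom operator $B$, $\mathcal N(BD)$ is at most $\mathcal N(D)$ times the operator norm of $B$ for $\|\cdot\|_\lambda$.
- For nonrandom $D$, $\mathcal N(D)\le\|D\|_\lambda/b$.

For any such $Q$, the function $a=\langle T_lU,QT_lU\rangle^{1/2}$ satisfies

$$0\le a\le b\phi_l,\qquad \|a\|_P\le2b. \tag{10}$$

**Lemma 3** *Assume (7). Let $w$ be a function of $U$, possibly random but independent of the batch. Suppose its mean square at each point is at most $x^2(\sigma^2\phi_l^2+a^2)$, for a nonrandom function $a$ satisfying (10). Put $Z=(P_m-P)[k_{\delta_l}wV]$. Then $\mathcal N(G^{-1}Z_{\mathcal H})\lesssim\kappa x$, and each coordinate of $Z_z$ has second moment $\lesssim x^2\sigma^2$.*

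**Proof of Lemma 3.** Take $x=1$. By Lemma 1(b),

$$E\langle e,G^{-1}Z_{\mathcal H}\rangle^2\le\frac{C}{m\delta_l}E\big[\langle G^{-1}e,U\rangle^2(\sigma^2\phi_l^2+a^2)\big].$$

Since $\sigma\phi_l\lesssim\delta_l$, the first part is $\lesssim\|e\|_*^2/m=\kappa^2\sigma^2\|e\|_*^2$. The second part is a quadratic form $\langle e,Q'e\rangle$, for which (5) and (10) give two bounds:

$$\frac{\langle e,Q'e\rangle}{\sigma^2\|e\|_*^2}\lesssim\frac{b^2}{m\delta_l\mu_l\sigma^2},\qquad \frac{{\rm tr}(GQ')}{b^2}\lesssim\frac1{m\delta_l\lambda}.$$

Because $\delta_l^2\mu_l\ge\sigma^2$, the product of the two right sides is at most $b^2/(\lambda m^2\sigma^4)\le\kappa^4$. One of them is therefore at most $\kappa^2$. This proves the first claim.

For the second claim, truncate $v_j$ at $C\sqrt{\log n}$ inside the expectation. The second moment is then $\lesssim(\delta_l^2+b^2)/(m\delta_l)\lesssim\sigma^2$. □

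We next describe the accuracy required of the linearization point. Call $\Delta\in\mathcal H$ *admissible* if $\|\Delta\|\lesssim1$ and, for every $l$, $\langle U,T_l\Delta\rangle=w_{l1}+w_{l2}+w_{l3}$ for functions of $U$ satisfying

$$\begin{aligned}
|w_{l1}|&\lesssim\sigma\phi_l,&\quad\|w_{l1}\|_P&\lesssim\mu_l^{1/2+r},\\
|w_{l2}|&\lesssim b\phi_l,&\|w_{l2}\|_P&\lesssim b,\\
|w_{l3}|&\lesssim1,&\|w_{l3}\|_P&\lesssim m^{-1/2}.
\end{aligned} \tag{11}$$

Any $\Delta$ with $\|\Delta\|_\lambda\lesssim b$ is admissible, with only the second component present.

**Lemma 4** *Condition on the state at the start of a stage. Suppose $\|\beta-\beta_0\|\le2M\epsilon$ and $\Delta=f_*-\widetilde f$ is admissible. Then there is $Q\succeq0$ with ${\rm tr}(GQ)\le b^2$ such that, for each fixed $e$,*

$$|\widehat\ell(e)-\langle e,f_*\rangle|\le\sigma\|e\|_*+\langle e,Qe\rangle^{1/2} \tag{12}$$

*with probability at least $1-n^{-4}$. With the same probability, $\|(\widehat g-g)_J\|\lesssim b$ for all index sets $J$ with $|J|\le3s'$.*

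**Proof of Lemma 4.** Consider one run. For each batch write

$$\widehat S(f)=L'(\theta_*)+\xi+\widehat B(f-f_*),$$

where $\xi=\widehat S(f_*)-L'(\theta_*)$ and $\widehat BD=\sum_lP_m[k_{\delta_l}\langle U,T_lD\rangle V]$.

*Exceptional points.* Put $\bar w_{l3}=w_{l3}I\{w_{l3}^2\le\delta_l/\kappa\}$. The probability that a batch contains a point with $k_{\delta_l}\ne0$ and $w_{l3}\ne\bar w_{l3}$ is at most

$$Cm\delta_lP(w_{l3}^2>\delta_l/\kappa)\lesssim\kappa.$$

A union bound over the blocks and the batches of the run is still $\lesssim\kappa$. We may therefore analyze the run with $w_{l3}$ replaced by $\bar w_{l3}$ in every $\xi$. It agrees with the actual run with probability $1-o(1)$.

*Mean of $\xi$.* By (5), (7) and (11), $|w_{l1}|\lesssim\delta_l$ and $|w_{l2}|\lesssim\kappa$. Lemma 1(a) and (b) give

$$|E\xi[u]|\lesssim\|u\|_P\Big\{\max_l\delta_l^\gamma\|w_{l1}\|_P+\kappa^\gamma b+m^{-1/2}\Big\}.$$

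Moreover, $\|w_{l1}\|_P\lesssim\min\{\sigma\mu_l^{-1/(2\alpha)},\mu_l^{1/2+r}\}$. Since $1/2+r\ge\gamma/2$,

$$\sup_{\mu>0}\ (\sigma/\sqrt\mu)^\gamma\min\{\sigma\mu^{-1/(2\alpha)},\mu^{1/2+r}\}=\sigma^{2\zeta}, \tag{13}$$

with the supremum attained at $\mu=\sigma^{2\alpha/(\tau+1)}$. This accounts for the term $\sigma/\sqrt{\mu_l}$ in $\delta_l$. The term $b$ contributes at most

$$b^\gamma\sigma^{\tau/(\tau+1)}\le b^{1+\gamma}+\sigma^{(1+\gamma)\tau/(\tau+1)}\le\kappa^\gamma b+\sigma^{2\zeta}.$$

By (6), we conclude that

$$|E\xi[u]|\lesssim\kappa^\gamma b\,\|u\|_P. \tag{14}$$

*Fluctuation of $\xi$.* Lemma 3 applies to $w_{l1}+w_{l2}$ with $x\lesssim1$. In $\mathcal H$, the indicator term has covariance at most $\Gamma/m$. Each $\bar w_{l3}$ term has covariance at most $C\Gamma/(m\kappa)=C\kappa\sigma^2\Gamma$. Together with (14), these bounds give

$$\mathcal N(G^{-1}\xi_{\mathcal H})\lesssim\kappa^{\gamma/2}.$$

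In the same way, each coordinate of $\xi_z$ has variance $\lesssim\sigma^2$.

*Contraction.* We have $\sum_l|w_{l1}+w_{l2}|=o(1)$ and $\|\sum_lw_{l3}\|_P\le\sqrt\lambda$. With Lemma 2(a), this shows that Lemma 1(c) applies at $\widetilde\theta$. Let $H$ be the restriction of $H_{\widetilde\theta}$ to $\mathcal H$. The operator $G^{-1}(H+\lambda)$ is self-adjoint for $\|\cdot\|_\lambda$, with spectrum in $[c/\log n,C]$. By Lemma 1(b), $G^{-1}(E\widehat B_{\mathcal H}-H)$ has norm $\lesssim\kappa^\gamma$.

The error $D_t=f^t-f_*$ is independent of the next batch. By (10) and Lemma 3,

$$\mathcal N\big(G^{-1}(\widehat B_{\mathcal H}-E\widehat B_{\mathcal H})D_t\big)\lesssim\kappa\,\mathcal N(D_t).$$

Recursion (8) reads

$$D_{t+1}=D_t-(\log n)^{-1}G^{-1}\{(\widehat B_{\mathcal H}+\lambda)D_t+\xi_{\mathcal H}\}.$$

For large $A$ it follows that

$$\mathcal N(D_{t+1})\le(1-c/\log^2n)\,\mathcal N(D_t)+\mathcal N(G^{-1}\xi_{\mathcal H}).$$

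Since $\mathcal N(D_0)\le\|\Delta\|_\lambda/b\lesssim\sqrt n$, we obtain $\mathcal N(D_{t_*})\lesssim\kappa^{\gamma/2}$. This is below $1/10$ for large $A$. By Chebyshev's inequality, an actual run satisfies the bound in (12) with probability at least $3/4$. Hoeffding's inequality for the median proves (12).

*The gradient.* The error of one run is

$$E\xi_z+(E\widehat B_z)D_{t_*}+(\xi_z-E\xi_z)+(\widehat B_z-E\widehat B_z)D_{t_*}.$$

The first term has Euclidean norm $\lesssim b$ by (14). The last two terms have coordinatewise second moments $\lesssim\sigma^2$. The map $B=E\widehat B_z$ has norm $\lesssim1$ from $\|\cdot\|_\lambda$ to Euclidean space, so ${\rm tr}(BQB^*)\lesssim b^2$.

Coordinate $j$ of the error therefore has second moment $\lesssim\sigma^2+a_j^2$, for nonrandom $a_j\ge0$ with $\sum_ja_j^2\le b^2$. Taking medians gives $|\widehat g_j-g_j|\lesssim\sigma+a_j$ for all $j$, with probability at least $1-n^{-4}$. Now use $\sqrt{s'}\sigma\le b$. □

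The constants in (12) do not depend on those in (11). This prevents constants from accumulating over the stages.

**Lemma 5** *Under the hypotheses of Lemma 4, $f_*-\widetilde f'$ is admissible with probability at least $1-1/n$. Its constants in (11) do not depend on those of $f_*-\widetilde f$.*

**Proof of Lemma 5.** The batch in Step 2 is independent of the runs. By a union bound, we may assume that (12) holds for every $e=T_lU_i$ from this batch. We may also assume that (3) and the instances of (4) used below hold for it.

Let $a=\langle T_lU,QT_lU\rangle^{1/2}$. At the batch points, $\rho_l(f_*)\le\sigma\phi_l+a\le2b\phi_l$. By (3), $P_m[U\otimes U]\preceq4G$, so $P_ma^2\le4b^2$. With Lemma 2(a), this shows that $f_*$ is feasible in Step 2.

Put $\Delta=f_*-\widetilde f'$ and $w=\langle U,T_l\Delta\rangle$. Both functions are feasible. Hence $\|\Delta\|\lesssim1$, $\|w\|_P\le C\mu_l^{1/2+r}$, and

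$$P_m(|w|-4b\phi_l)_+^2=0,\qquad P_m(|w|-2\sigma\phi_l)_+^2\le16b^2.$$

By (4), the corresponding expectations are $\lesssim1/m$ and $\lesssim b^2$.

Let $w_{l1}$ be $w$ clipped at $\pm2\sigma\phi_l$. Let $w_{l1}+w_{l2}$ be $w$ clipped at $\pm4b\phi_l$, and let $w_{l3}$ be the remainder. These functions satisfy (11). □

**Proof of Theorem 1.** We show by induction that

$$\|\beta-\beta_0\|\le2M\epsilon,\qquad f_*-\widetilde f\ \text{ is admissible}. \tag{15}$$

We use the inequality

$$\|{\rm HT}(x)-\beta_0\|\le(1+\sqrt{s/s'})\|x-\beta_0\|\le(1+\kappa^2)\|x-\beta_0\|.$$

It follows from Lemma 1 of Jain et al. (2014), applied on the union of the supports of ${\rm HT}(x)$ and $\beta_0$.

For the initial state, symmetrization and contraction bound the expected excess risk of the constrained minimizer by $C\sqrt{s\log p/n}\le C\kappa^{10}$. By (A4) and convexity, the mean squared error of its linear part obeys a bound of the same order. Strong convexity gives

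$$E\|\widetilde f-f_*\|\le\frac{C}{\lambda\sqrt m}\le C\kappa^6.$$

Initially $\epsilon=\kappa$ and $b=\kappa^2$. Thus Markov's inequality gives (15) with probability tending to one.

Assume (15) at the start of a stage. Let $J$ be the union of the supports of $\beta$, $\beta'$ and $\beta_0$, and put $x=\beta-\kappa\widehat g_J$. Then $\beta'={\rm HT}(x)$. Lemmas 2 and 4 give $\|(\widehat g-g)_J\|=o(\epsilon)$ and $\|\widehat g_J\|\le C\epsilon$. If $\|\beta-\beta_0\|\ge M\epsilon$, Lemma 2(b) yields

$$\|x-\beta_0\|^2\le4M^2\epsilon^2-2\kappa\epsilon^2+o(\kappa\epsilon^2)\le(4M^2-\kappa)\epsilon^2.$$

The final bound also holds if $\|\beta-\beta_0\|<M\epsilon$, by the triangle inequality. Since $\epsilon'\ge(1-\kappa^2)\epsilon$, we get

$$\|\beta'-\beta_0\|\le(1+\kappa^2)\Big(1-\frac{\kappa}{8M^2}\Big)2M\epsilon\le2M\epsilon'.$$

Because $\beta$ is $s'$-sparse, $\|\beta'-\beta\|\le2\|x-\beta\|\le Cb$. Lemma 2(c) then gives $\|f_*'-f_*\|_\lambda\lesssim b$. Together with Lemma 5, this shows that $f_*'-\widetilde f'$ is admissible. Passing from $\lambda$ to $\lambda'$ changes the bounds in (11) by at most a constant factor. This completes the induction.

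The total failure probability over the stages is $O(\kappa^{-2}\log n/n)$. At termination (6) fails, so

$$\|\widehat\beta-\beta_0\|\le2M\kappa^{-1}\big(\sqrt{s'}\,\sigma+\sigma^{2\zeta}/\kappa\big).$$

Substituting the values of $s'$, $\sigma$ and $\kappa$ proves the theorem. □

## 3. Lower bound for the linear part

In this section $r$ may be negative. In that case (A3) places no bound on $\|f_0\|$.

**Theorem 2** *Let $\alpha\ge1$, $\gamma\in(0,1]$ and $r\le1/2$, with $\tau\ge1$ and $1+2r\alpha>0$. These conditions hold for every $r\in[0,1/2]$. Let $K$ be sufficiently large, $2\le s\le p$ and $s^2\log p\le n$. Then, for large $n$,*

$$\inf_{\widehat\beta}\sup_{P\in\mathcal P}P\left(\|\widehat\beta-\beta_0\|\ge c\left\{\sqrt{\frac{s\log(ep/s)}n}+\frac{n^{-\zeta}}{(\log n)^{1+\gamma}}\right\}\right)\ge c.$$

*This remains true if $\|X\|$ and the $z_j$ are required to be bounded, and the growth in (A4) is required for all $\|\Delta\|_P\le1/K$, as in ZZL.*

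**Proof of Theorem 2.** It suffices to prove each of the two terms separately. We specify the law of $V$, take an independent random sign $y$, and set $(X,\mathbf z)=yV$.

Fix a smooth, compactly supported density $q_0$ that equals a constant $c_0>0$ on $[0,2]$ and satisfies $\int_{-\infty}^1tq_0(t)\,dt=0$. Fix a smooth function $\psi$ supported in $[0,1/2]\cup[3/2,2]$, with integral $c_0$ on the first interval and $-c_0$ on the second. Throughout, $v_2,\dots,v_p$ are independent random signs.

*The design.* For a small constant $c_2$, put

$$d=\lfloor n^{1/(\tau+1)}\rfloor,\quad \mu=\tfrac12d^{-\alpha},\quad \pi=d\mu,\quad N=\lceil\log n\rceil,\quad \omega=\frac{c_2}{N\sqrt{n\mu}}.$$

Then $d\le\sqrt n$, $\pi\le1/2$ and $n\mu\asymp n^{(1+2r\alpha)/(\tau+1)}$.

Let $Z_0,\dots,Z_d$ be further independent random signs. Independently of all these signs, each observation has one of the following types.

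- With probability $1-\pi$ it is *dense*. Then $W=\sqrt{\pi/(1-\pi)}\,Z_0$ and $U_j=\sqrt{\mu/(1-\pi)}\,Z_j$ for $1\le j\le d$.
- For each $1\le j\le d$, with probability $\mu$ it lies in *cell $j$*. Then $W=Z_0$ and $U_j=Z_j$, and $U_i=0$ for the other $i\ge1$.

Set $U_0=W-\sqrt\pi\,v_2$ and $U=\sum_{j=0}^dU_je_j$, for orthonormal functions $e_j$. Then $\|U\|$ is bounded. The operator $\Gamma$ is diagonal, with one eigenvalue $3\pi$ and $d$ eigenvalues $d^{-\alpha}$.

*The conditional density.* Let $F_0$ be smooth and $2$-periodic, and equal to $(-1)^i$ within distance $1/4$ of each integer $i$. Let $\chi$ be smooth, supported in $[3/4,5/4]$, and equal to one on $[7/8,9/8]$. Put

$$F(t)=\omega^{1+\gamma}F_0((t-1)/\omega)\chi(t).$$

Choose $i_1,\dots,i_d\in\{0,\dots,N\}$, all of the same parity. Put $x_j=\omega i_j$ and $\iota=(-1)^{i_1}$. Given all the other variables, let $v_1$ have density

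$$q_0\ \text{ for a dense observation},\qquad q_0+2x_jZ_j\psi+Z_0F'\ \text{ in cell }j.$$

Both perturbations integrate to zero and tend to zero uniformly, so these are densities for large $n$. Their Hölder norms are bounded, because $\|F'\|_\infty\le C\omega^\gamma$ and $\|F''\|_\infty\le C\omega^{\gamma-1}$.

*The target.* Put $a=\iota\omega^{1+\gamma}/(2c_0)$. For $|t_0-1|\le\omega/8$, let

$$T=t_0-aW-\sum_{j=1}^dx_jU_j.$$

For a dense observation, $|\sum_jx_jU_j|\le c_2d\sqrt{2/n}$. So $|T-1|\le1/4$ if $c_2$ is small. In cell $j$, $T-1$ is within $\omega/4$ of $-\omega i_jZ_j$, so $F(T)=\iota\omega^{1+\gamma}$. The conditional probability that $v_1<T$ is therefore

$$\text{constant}-c_0\Big(aW+\sum_jx_jU_j\Big)+\sum_jI\{\text{cell }j\}\big(2c_0x_jZ_j+\iota\omega^{1+\gamma}Z_0\big).$$

Since $EU_j^2=2\mu$ and $EW^2=2\pi$, this expression is orthogonal to $U_1,\dots,U_d$, to $W$, and to $v_2,\dots,v_p$. Integration by parts in the $F'$ term gives

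$$E[v_1I\{v_1<T\}]=\tfrac12c_0(t_0^2-1)+O(\omega^2N^2+\omega^{1+\gamma}).$$

The remainder is $o(\omega)$. By continuity, the left side vanishes for some $t_0$ in the allowed range.

For this $t_0$ we have $E[VI\{v_1<T\}]=0$. By convexity, $L$ is minimized at

$$\theta_0(V)=t_0^{-1}\Big(v_1+a\sqrt\pi\,v_2+aU_0+\sum_{j=1}^dx_jU_j\Big).$$

Thus $\beta_{02}$ has sign $\iota$, and

$$|\beta_{02}|\asymp\sqrt\pi\,\omega^{1+\gamma}\asymp n^{-\zeta}(\log n)^{-1-\gamma}. \tag{16}$$

*The assumptions.* Conditions (A1), (A2) and (A5) are now clear. Condition (A3) follows from

$$\sum_jx_j^2(2\mu)^{-2r}\le2c_2^2d^{\tau+1}/n\le C,\qquad a^2(3\pi)^{-2r}\le C.$$

In the norm equivalence of (A4), the upper bound follows from the triangle inequality. The lower bound already holds on the dense component. There $v_1,Z_0,\dots,Z_d,v_2,\dots,v_p$ are independent, and all but $v_1$ are centered.

For the growth condition, let $\theta=\theta_0+\Delta$ with $\|\Delta\|_P$ small. Since $L'(\theta_0)=0$,

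$$L(\theta)-L(\theta_0)=E\big[|1-\theta(V)|\,I\{1\text{ lies between }\theta_0(V)\text{ and }\theta(V)\}\big].$$

Keep only the dense component, and let $Y$ be $\Delta(V)$ with $v_1$ replaced by $T$. Integrating over $v_1$ bounds the display below by $cE\min(Y^2,1)$, with the expectation conditional on that component.

On that component, $Y$ is an affine function of independent signs, so $EY^4\le C(EY^2)^2$. Also $EY^2\asymp\|\Delta\|_P^2$, because $T$ has mean $t_0$ and lies in $[3/4,5/4]$. For small $\|\Delta\|_P$ it follows that

$$E\min(Y^2,1)\ge EY^2-EY^4\ge c\|\Delta\|_P^2.$$

*The parity cannot be tested.* Draw the $i_j$ independently from the ${\rm Binomial}(N,1/2)$ law. Under one prior they are conditioned to be even, and under the other to be odd. The two conditional laws have the same moments of order $k<N$, because $\sum_i(-1)^i\binom Ni i^k=0$.

Condition on the types and on all variables except $v_1$. Their law does not depend on the $x_j$. With probability tending to one, every cell count $n_j$ is at most $2n\mu$. Dense observations carry no information, and the cells are independent under each prior.

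Relative to $x_j=0$, the likelihood in cell $j$ is $\prod_{i\le n_j}(1+x_j\varphi_i)$. The $\varphi_i$ are independent and centered, with variance $I_0=4\int\psi^2/c_0$. Expand the product into its orthogonal terms. The squared $L^1$ distance between the two mixtures is then at most

$$\sum_{k\ge N}\binom{n_j}{k}I_0^k(\omega N)^{2k}\le\sum_{k\ge N}\frac{(2c_2^2I_0)^k}{k!}\le\frac2{N!}$$

for small $c_2$. The total variation distance for the whole sample is at most $d\sqrt{2/N!}+o(1)=o(1)$. Under one of the priors, any estimator thus misses the sign of $\beta_{02}$ with probability at least $1/2-o(1)$. With (16), this proves the second term.

*The sparse term.* Take $U=0$, and give $v_1$ the conditional density $q_0+(\sum_{j\ge2}x_jv_j)\psi$. Here $x$ has $s-1$ nonzero entries, each equal to $\pm c_3\sqrt{\log(ep/s)/n}$. Since $s^2\log p\le n$, the norm $\|x\|_1$ is small when $c_3$ is small.

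The calculations above verify the assumptions and give $\beta_0=(1,x)/\sqrt{1-\|x\|^2}$. The Kullback–Leibler divergence of the sample from the law with $x=0$ is at most $Cn\|x\|^2\le Cc_3^2s\log(ep/s)$.

There is a family of such vectors with pairwise Hamming distances at least $cs$ and log-cardinality at least $cs\log(ep/s)$ (see Raskutti et al., 2011). For small $c_3$, Theorem 2.5 of Tsybakov (2009) gives the first term. □

**Corollary 1** *Let $K$ be sufficiently large, $\alpha\ge1$ and $\gamma\in(0,1]$.*

*(a) Suppose $r\in[0,1/2]$, $2\le s\le p$, $s^2\log p\le n$, and $p$ grows at most polynomially in $n$. Then (2) is the minimax rate up to powers of $\log n$.*

*(b) For fixed $2\le s\le p$ and any $r\in(-1/2,1/2]$, the rate $n^{-1/2}$ is attainable up to powers of $\log n$ if and only if $\gamma(1+2r\alpha)\ge1$.*

**Proof of Corollary 1.** For $r\ge0$, combine the two theorems. For $r<0$, the class contains the distributions of Theorem 2 built with exponents $\alpha+1$ and $r'$, where $r'\in(r,0)$ is close to zero. Their exponent $\zeta$ is below $1/2$. □

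## 4. Discussions on assumptions (A5) and (B1)

Density conditions are customary in the analysis of the linear SVM; see Koo et al. (2008) and Wang et al. (2019). Assumption (A5) concerns a single covariate, and all the others may be discrete. For Gaussian classes it holds with $\gamma=1$, provided $|\beta_{01}|$ and the conditional variance of $z_1$ are bounded away from zero.

The exponent (2) can be read from Section 3. A functional of smoothness $1+\gamma$ would ordinarily turn a nuisance error $\varepsilon$ into an error $\varepsilon^{1+\gamma}$, as in the Gaussian shift theory of Koltchinskii and Zhilova (2021). Here the prediction error $\varepsilon=n^{-\tau/(2\tau+2)}$ can concentrate on an event of probability $\pi$, where its size is $\varepsilon/\sqrt\pi$. Without (B1), the residual of a covariate after regression on $X$ can concentrate on the same event. The resulting error is $\varepsilon(\varepsilon/\sqrt\pi)^\gamma\asymp n^{-\zeta}$, which is polynomially larger than $\varepsilon^{1+\gamma}$ whenever $\alpha>1$.

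The next result shows that the estimator (1), with its usual tuning, does need an assumption such as (B1).

**Proposition 1** *Let $p=s=2$, $r\in[0,1/2]$ and $K$ be sufficiently large. Let $\lambda_1\to0$ and $\lambda_2$ be deterministic, and suppose $\epsilon=\lambda_1^{1/2+r}$ satisfies $n^{-1/2}+\lambda_2=o(\epsilon)$. For every $\alpha$, there is a sequence of distributions in $\mathcal P$, with $\gamma=1$, along which the minimizer of (1) satisfies $\|\widehat\beta-\beta_0\|\ge c\epsilon$ with probability tending to one.*

**Proof of Proposition 1.** Let $Z$ and $v_2$ be independent random signs. Put $U=\sqrt{\lambda_1}(Z-v_2)e_1$, and let $v_1$ have conditional density $q_0+\epsilon Z\psi$. As in Section 3, the assumptions hold and

$$\theta_0(V)=(v_1+\epsilon Z)/\sqrt{1-\epsilon^2}.$$

Write $(\sqrt{\lambda_1}\langle f,e_1\rangle,\beta_1,\beta_2)$ as its true value plus $\epsilon(x_0,x_1,x_2)$. Subtract from (1) its loss and lasso terms at $\theta_0$, and divide by $\epsilon^2$. For each fixed $x$, the sampling fluctuation is $O_p(n^{-1/2}/\epsilon)$. The rescaled criterion therefore converges in probability to

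$$\tfrac12c_0\{x_0^2+x_1^2+(x_2-x_0)^2\}+(1+x_0)^2.$$

The criteria are convex and the limit is strictly convex, so their minimizers converge (Pollard, 1991). The limiting minimizer has $x_2=-2/(2+c_0)\ne0$. □

With the class-wide tuning $\lambda_1\asymp n^{-\alpha/(\tau+1)}$ and $\lambda_2\asymp n^{-1/2}$, the linear part of (1) can thus converge at only the nonparametric rate. On the same distributions, Theorem 1 gives $n^{-1/2}$ up to logarithms.

## 5. Discussions on the RKHS setting

The proofs use only that $\mathcal H$ is a separable Hilbert space. For the model $f(x)+\mathbf z^{\rm T}\beta$ of Xia et al. (2021), take $\mathcal H$ to be the reproducing kernel Hilbert space (RKHS) of a bounded kernel $\mathsf K$, and put $X=\mathsf K(x,\cdot)$. For a functional slope lying in an RKHS, replace $X$ by $\mathsf K^{1/2}X$, as in Section 5 of ZZL.

Our weaker form of (A4) matters here. The hinge loss is Lipschitz, so quadratic growth on a prediction-norm ball forces the $L^1(P)$ and $L^2(P)$ norms to be equivalent on the hypothesis space. That equivalence fails for Sobolev spaces with a uniform design. Growth on a Hilbert-norm ball has no such consequence.

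With $r=0$, the results address both questions of Xia et al. (2021). For a Lipschitz conditional density, Theorem 1 gives the oracle rate up to logarithms for every bounded kernel satisfying the assumptions, and the estimator needs no knowledge of the spectrum. For $\gamma<1$, the term $n^{-(\alpha+\gamma)/(2\alpha+2)}$ is unavoidable up to logarithms. The lower bound is a worst case over kernels and designs with the given eigenvalue decay, and a particular kernel may allow a faster rate.

We have not determined the sharp logarithmic factors, or the minimax exponent for $r<0$. The estimator uses many sample splits and is designed to establish the rate. A version that is efficient at moderate sample sizes remains to be found.

## References

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2):1012–1041, 2011.

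E. Candès and T. Tao. The Dantzig selector: statistical estimation when p is much larger than n. *Annals of Statistics*, 35(6):2313–2351, 2007.

D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49(6):3206–3227, 2021.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *Advances in Neural Information Processing Systems*, 2014.

V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57(1):351–386, 2021.

J.-Y. Koo, Y. Lee, Y. Kim, and C. Park. A Bahadur representation of the linear support vector machine. *Journal of Machine Learning Research*, 9:1343–1368, 2008.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

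S. Lv, X. He, and J. Wang. Kernel-based estimation for partially functional linear model: minimax rates and randomized sketches. arXiv:2110.09042, 2021.

U. Marteau-Ferey, F. Bach, and A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. In *Advances in Neural Information Processing Systems*, 2019.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics and Probability Letters*, 127:111–119, 2017.

P. Müller and S. van de Geer. The partial linear model in high dimensions. *Scandinavian Journal of Statistics*, 42(2):580–608, 2015.

W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7(2):186–199, 1991.

G. Raskutti, M. J. Wainwright, and B. Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57(10):6976–6994, 2011.

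N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems*, 2010.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

X. Wang, Z. Yang, X. Chen, and W. Liu. Distributed inference for linear support vector machine. *Journal of Machine Learning Research*, 20(113):1–41, 2019.

Y. Xia, Y. Hou, and S. Lv. Learning rates for partially linear support vector machine in high dimensions. *Analysis and Applications*, 19(1):167–182, 2021.

Z. Yu, M. Levine, and G. Cheng. Minimax optimal estimation in partially linear additive models under high dimension. *Bernoulli*, 25(2):1289–1325, 2019.

Y. Zhang, Y.-Y. Zhao, and H. Lian. Statistical rates of convergence for functional partially linear support vector machines for classification. *Journal of Machine Learning Research*, 23:1–24, 2022.
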